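\documentclass[11pt]{article}
\usepackage{booktabs,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\Omega}
\newcommand{\Zp}{\mathcal{Z}_p}
\newcommand{\ep}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Worst-Case Signal Strength for Orthogonal Matching Pursuit
under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen and Li proved that orthogonal matching pursuit finds the support of a
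$K$-sparse signal from $m$ measurements in Gaussian noise if
$\delta_{K+1}<1/(\sqrt K+3)$ and the nonzero coefficients exceed a multiple of
$\sqrt m$. Their bound does not involve the number $n$ of columns, and their
proof uses only the energy of the noise. We show how far the bound can be
lowered when the noise entries are independent and centred, with bounded $p$th
moments, $p>2$. For unit-norm columns and $m<n\le\exp(d_pm/K^2)$, with $d_p$ a
small constant, we find the worst-case threshold up to a factor depending only
on $p$. If $n$ is unrestricted and $m$ is large in terms of $K$ and $p$, the
threshold is $\sqrt m\,K^{-\min\{1,\,7/4-2/p\}}$ up to a logarithm of $K$. So
the Gaussian exponent is reached exactly when $p\ge8/3$. Under the coherence
condition $\mu\le1/(3K)$, it is reached exactly when $p\ge4$.
\end{abstract}

\section{Introduction}
A basic task in compressed sensing is to locate the nonzero entries of a signal
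$\x\in\mathbb R^n$ from
\begin{equation}\label{model}
\y=A\x+\z,
\end{equation}
where $A$ is a real $m\times n$ matrix and $\z$ is noise. Throughout,
$3\le m<n$, the columns $A_j$ have norm one, and $\x\neq0$ is
\emph{$K$-sparse}, that is, it has at most $K$ nonzero entries, where $K\ge2$.
Orthogonal matching pursuit (OMP) selects one column at a time by its
correlation with the residual $\rr$. We stop it as soon as $\|\rr\|_2\le B$,
and say that it \emph{finds the support} if the selected set is then the
support of $\x$.

Guarantees for OMP usually involve the \emph{coherence}
$\mu(A)=\max_{i\ne j}|\ip{A_i}{A_j}|$ or the \emph{restricted isometry
constant} $\delta_k$, the least number such that
$$
\big|\|A\vu\|_2^2-\|\vu\|_2^2\big|\le\delta_k\|\vu\|_2^2
\quad\text{for all $k$-sparse }\vu .
$$
Note that $\delta_2=\mu(A)$. We compare the two hypotheses
$$
\text{(R)}\quad\delta_{K+1}<\frac1{\sqrt K+3},\qquad\qquad
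\text{(M)}\quad\mu(A)\le\frac1{3K}.
$$
The first is that of Shen and Li \cite{SL}. The second is Tropp's condition
$\mu(A)<1/(2K-1)$ \cite{T} with a fixed margin.

Under (R), Shen and Li showed that OMP finds the support in standard Gaussian
noise, with probability at least $1-1/m$, if all nonzero coefficients satisfy
\begin{equation}\label{SLbound}
|x_i|>\frac{2(1-\delta_{K+1})B}{(1-\delta_{K+1})^2-\delta_{K+1}(1+\sqrt K)},
\qquad B^2=m+2\sqrt{m\log m}.
\end{equation}
This bound is at least $2\sqrt m$. In return it holds for every $n$, and its
proof works for any noise with $\|\z\|_2<B$. We ask how much of it can be saved
if one still wants to allow very wide matrices and far from Gaussian noise.

Chang and Wu \cite{ChW} and Wen, Zhou, Wang, Tang and Mo \cite{W} weakened (R)
and improved the constant in (\ref{SLbound}). The latter paper reaches the sharp
range $\delta_{K+1}<1/\sqrt{K+1}$ and has necessary conditions for adversarial
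noise. Its bounds are in terms of $\|\z\|_2$ or $\|A^*\z\|_\infty$, where $A^*$
is the transpose. For Gaussian noise and incoherent matrices, coefficients of
order $\sqrt{\log n}$ suffice for correct selection \cite{CW}, and Amiraz,
Krauthgamer and Nadler \cite{AKN} proved a tight version of this. With only $p$
moments, the usual symmetrization bound \cite[Chapter 14]{BG} gives
$\E\|A^*\z\|_\infty\le Cm^{1/p}\sqrt{\log n}$. It gives the Gaussian order if
the entries of $A$ are $O(m^{-1/2})$, but neither (R) nor (M) implies this. We
know of no earlier matching bounds for heavy-tailed noise under (R) or (M) alone.

For $p>2$, let $\Zp$ be the class of random vectors in $\mathbb R^m$ with
independent entries such that $\E z_i=0$ and $\E|z_i|^p\le1$. Other noise levels
follow by scaling. Put
\begin{equation}\label{Psi}
s=\frac{\log n}{\log(em/\log n)},\qquad
\Psi=\sqrt{\log n}+m^{1/4}+m^{1/p}\big(1+K^{-\gamma}s^{1/2-1/p}\big),
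\end{equation}
where
$$
\gamma=3/4\ \text{ under (R)},\qquad\gamma=1/2\ \text{ under (M)}.
$$
Our main result, Theorem \ref{omp}, is that $\Psi$ is the order of the signal
strength needed by OMP at a fixed confidence level, in the worst case over the
matrix and the noise in $\Zp$. The lower bound assumes $K^2\log n\le d_pm$,
which up to the constant is the range in which random sign matrices are known
to satisfy (R) and (M).

When $n$ is unrestricted and $m$ is large in terms of $K$ and $p$, it follows
that $\sqrt m$ can be lowered by the factor
$$
K^{\min\{1,\,7/4-2/p\}}\ \text{ under (R)},\qquad
K^{\min\{1,\,3/2-2/p\}}\ \text{ under (M)},
$$
and no further, up to a logarithm of $K$ (Theorem \ref{free}). The critical
number of moments is thus $8/3$ for (R) and $4$ for (M). For $2<p<4$ the
hypothesis of Shen and Li protects better against noise than incoherence does,
by a power of $K$. Gaussian noise does not distinguish the two (Theorem
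\ref{gauss}), and neither do matrices with polynomially many columns.

Section 2 contains notation and lemmas. In Section 3 we determine the
worst-case size of $\|A^*\z\|_\infty$, construct the extremal examples, and
apply both to OMP.

\section{Preliminaries}
Logarithms are natural. The letters $C,c$ denote positive absolute constants,
and $C_p,c_p,d_p$ positive constants depending only on $p$. Their values may
change from one statement to another. We write $A_S$ for the submatrix with
columns in $S$, and $A_S^\dag=(A_S^*A_S)^{-1}A_S^*$. For disjoint $S,S'$ we have
$\|A_S^*A_{S'}\|\le\delta_{|S|+|S'|}$ in operator norm. The algorithm is given
in Table \ref{t}.

\begin{table}[h]
\caption{OMP with stopping level $B$}\label{t}\centering
\begin{tabular}{l}
\toprule
Start from $S=\emptyset$ and $\rr=\y$. As long as $\|\rr\|_2>B$:\\
\quad add to $S$ an index $j$ maximizing $|\ip{A_j}{\rr}|$;\\
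\quad put $\rr=\y-A_SA_S^\dag\y$.\\
Output $S$.\\
\bottomrule
\end{tabular}
\end{table}

Let $\|\va\|_{(q)}$ be the Euclidean norm of the $q$ entries of $\va$ of largest
magnitude. For $0<q\le m$ define
$$
h(q)=q\log(em/q),\qquad Z(q)=m^{1/p}q^{1/2-1/p}.
$$
The function $h$ increases, and $h(q)/q$ decreases and is at least $1$. Also
$h(tq)\le t\log(e/t)h(q)$ for $0<t\le1$, and $\binom mq\le e^{h(q)}$ for integer
$q$. If $n\le e^m$ and $\Lambda=\log(em/\log n)$, then
$h(s)=(1+\Lambda^{-1}\log\Lambda)\log n$, and
\begin{equation}\label{hs}
1/2\le s\le\log n\le h(s)\le2\log n.
\end{equation}
Under (R) or (M) the bound $n\le e^m$ is automatic. Indeed $\mu(A)<1/4$, so the
columns are $\sqrt{3/2}$-separated, and comparing volumes gives
$n\le(1+2\sqrt{2/3})^m<e^m$. Finally, for $q$-sparse $\vb$ and $\z\in\Zp$,
H\"older's inequality gives
\begin{equation}\label{holder}
|\ip\vb\z|\le\|\vb\|_2\,q^{1/2-1/p}\|\z\|_p,\qquad\E\|\z\|_p\le m^{1/p}.
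\end{equation}

The first part of the next lemma is a case of \cite[Theorem 9.2]{FR}. The
second is due to Alon \cite[Theorem 9.3]{Al}.

\begin{lem}\label{known}
\begin{itemize}
\item[1.] If $0<\delta<1$, $k\le n$ and $m\ge C\delta^{-2}k\log(en)$, some
$m\times n$ matrix with entries $\pm m^{-1/2}$ has $\delta_k\le\delta$.
\item[2.] If $N$ unit vectors in $\mathbb R^m$ have coherence at most $\ep$,
where $N^{-1/2}\le\ep<1/2$, then $\log N\le Cm\ep^2\log(1/\ep)$.
\end{itemize}
\end{lem}

A restricted isometry may have columns that are concentrated on few
coordinates, but it cannot have many. The proof is a Johnson-type bound combined
with the pigeonhole principle. Nelson and Nguyen \cite{NN} used arguments of
this kind to bound column sparsity from below.

\begin{lem}\label{few}
Suppose $\delta_{k+1}\le\delta<1$. Let $1\le q\le m$ and $N\ge1$ be integers,
and let $0<\ep\le1/2$. Then at most $N(3/\ep)^qe^{h(q)}$ columns satisfy
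\begin{equation}\label{conc}
\|A_j\|_{(q)}>\frac1{1-\ep}\sqrt{\frac\delta k+\frac2N}.
\end{equation}
\end{lem}

\begin{proof}
Any set $J$ of $N$ indices satisfies
\begin{equation}\label{johnson}
\Big\|\sum_{j\in J}A_j\Big\|_2^2\le2N+N^2\delta/k.
\end{equation}
For $N\le k$ this follows from the definition of $\delta_{k+1}$. For $N>k$, note
that a sum of $k+1$ columns has squared norm at most $(1+\delta)(k+1)$. So the
mean inner product of two distinct columns among them is at most $\delta/k$.
Averaging over the $(k+1)$-subsets of $J$ gives (\ref{johnson}).

Consequently, for a unit vector $\vu$, fewer than $N$ columns satisfy
$\ip{A_j}\vu>\sqrt{\delta/k+2/N}$. In the unit sphere of each $q$-dimensional
coordinate subspace take an $\ep$-net of at most $(3/\ep)^q$ points. Every
column has $\ip{A_j}\vu\ge(1-\ep)\|A_j\|_{(q)}$ for some net point $\vu$, and
the count follows.
\end{proof}

Vectors that are not concentrated correlate weakly with the noise. We prove
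this by truncation, in the manner of Fuk and Nagaev \cite{FN}.

\begin{lem}\label{max}
Let $1\le q\le m$ be an integer and let $V$ be a subset of the unit ball of
$\mathbb R^m$ with $\log|V|\le8h(q)$. If $\|\va\|_{(q)}\le\rho$ for all
$\va\in V$, then every $\z\in\Zp$ satisfies
$$
\E\max_{\va\in V}|\ip\va\z|\le C_p\big(\sqrt{h(q)}+\rho Z(q)\big).
$$
\end{lem}

\begin{proof}
Put $\ell=\log(em/q)$ and $T=(m/q)^{1/p}$, so that $Z(q)=\sqrt q\,T$. Increasing
$\rho$ if necessary, we may assume $\rho T\ge\sqrt\ell$. By symmetrization, at
the cost of a factor $2$, we may assume that the $z_i$ are symmetric.

Write $\va=\vb+\vc$, where $\vb$ holds the $q$ largest entries. Then
$\|\vb\|_2\le\rho$ and $\|\vc\|_\infty\le\beta:=\rho/\sqrt q$. Write
$\z=\z'+\z''$, where $\z'$ holds the entries of magnitude at most $T$. By
(\ref{holder}), and since $\E\|\z''\|_1\le mT^{1-p}=qT$,
$$
\E\max|\ip\vb\z|\le\rho Z(q),\qquad
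\E\max|\ip\vc{\z''}|\le\beta qT=\rho Z(q).
$$

For the remaining term put $\kappa=\min\{1,p-2\}$ and
$\tau=\kappa\log(eT)/(\beta T)$. The function $\log(ey)/y$ decreases on
$[1,\infty)$. Hence for $0\le y\le T$,
$$
y^2e^{\tau\beta y}\le y^2(e\max\{1,y\})^\kappa\le e(1+y^p).
$$
Using $\cosh t-1\le t^2e^{|t|}/2$, we get
$$
\log\E e^{\pm\tau\ip\vc{\z'}}
\le\frac{\tau^2}2\sum_ic_i^2\,\E\big[(z_i')^2e^{\tau\beta|z_i'|}\big]
\le e\tau^2 .
$$
Therefore $\E\max|\ip\vc{\z'}|\le\tau^{-1}\log(2|V|)+e\tau$. Since
$\ell/p\le\log(eT)\le\ell$, the first term is at most $(9p/\kappa)\rho Z(q)$,
and $\tau\le\sqrt q\,\ell/(\rho T)\le\sqrt{h(q)}$.
\end{proof}

The last lemma is deterministic. It uses the vectors $A_\Om^\dag A_j$ of Tropp's
exact recovery condition \cite{T}. Under (R) the relative margin by which a
correct column wins can be small, and the point is that this happens for only a
few wrong columns. Let $\Om$ be the support of $\x$, let $P$ be the orthogonal
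projection onto the orthogonal complement of the range of $A_\Om$, and put
$$
\lambda=\min_{i\in\Om}|x_i|,\qquad\x'=\x_\Om+A_\Om^\dag\z .
$$
Thus $\y=A_\Om\x'+P\z$.

\begin{lem}\label{det}
Assume (R) or (M).
\begin{itemize}
\item[1.] There is a set $D$ of at most $7$ indices, depending only on $A$, $K$
and $\x$, such that OMP finds the support whenever
$$
\lambda>600\|A^*\z\|_\infty,\qquad
\lambda>3\sqrt K\,|\ip{PA_j}\z|\quad(j\in D),
$$
and $0\le B^2-\|P\z\|_2^2<\lambda^2/6$.
\item[2.] Suppose that all nonzero entries of $\x$ have magnitude $\lambda$ and
that OMP finds the support. Then
\begin{align}
\|A^*\z\|_\infty&\le4\lambda+\|A_\Om^*\z\|_2,\label{nec1}\\
0\le B^2-\|P\z\|_2^2&<\|\x'\|_\infty^2.\label{nec2}
\end{align}
\end{itemize}
\end{lem}

\begin{proof}
Let $G=A_\Om^*A_\Om$ and $\vw_j=A_\Om^\dag A_j$ for $j\notin\Om$. Under (R),
with $\delta=\delta_{K+1}$,
\begin{equation}\label{w}
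\max\{\|\vw_j\|_2,\|G^{-1}-I\|\}\le\frac\delta{1-\delta}<\frac1{\sqrt K+2},
\qquad\|\vw_j\|_1\le\frac{\sqrt K}{\sqrt K+2}.
\end{equation}
Under (M), the absolute row sums of $G-I$ are at most $1/3$, those of $G^{-1}$
are at most $3/2$, and $\|\vw_j\|_1\le1/2$. In both cases the eigenvalues of $G$
are at least $2/3$ and the absolute row sums of $G^{-1}$ are at most $2$. As
$\ip{PA_j}\z=\ip{A_j}\z-\ip{\vw_j}{A_\Om^*\z}$, we obtain
\begin{equation}\label{twice}
\|\x'-\x_\Om\|_\infty\le2\|A^*\z\|_\infty,\qquad
|\ip{PA_j}\z|\le2\|A^*\z\|_\infty.
\end{equation}

1. Let $\ve$ be the sign vector of $\x_\Om$. If (M) holds or $K<400$, take
$D=\emptyset$. Otherwise take $D=\{j\notin\Om:|\ip{\vw_j}\ve|\ge1/2\}$. For a
set $J$ of $8$ indices outside $\Om$, splitting $\Om$ into two halves gives
$\|A_J^*A_\Om\|^2\le2\delta^2$. Hence
$$
\sum_{j\in J}\ip{\vw_j}\ve^2=\|A_J^*A_\Om G^{-1}\ve\|_2^2
\le\frac{2K\delta^2}{(1-\delta)^2}<2,
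$$
and so $|D|\le7$.

By (\ref{twice}), $\x'$ has sign vector $\ve$ and entries of magnitude at least
$\lambda/2$. Suppose OMP has selected $S\subsetneq\Om$, and let
$R=\Om\setminus S$. The residual is $\rr=A_\Om\vt+P\z$, where $\vt_R=\x'_R$. So
$\|\rr\|_2^2\ge\lambda^2/6+\|P\z\|_2^2>B^2$, and OMP continues. The vector
$\vv=A_\Om^*\rr=G\vt$ vanishes on $S$. With $g=\|\vv\|_\infty$ we have
$$
g\|\vt_R\|_1\ge\ip\vt\vv\ge\tfrac23\|\vt\|_2^2\ge\tfrac\lambda3\|\vt_R\|_1,
$$
so $g\ge\lambda/3$. We must show that for $j\notin\Om$ the number
$$
\ip{A_j}\rr=\ip{\vw_j}\vv+\ip{PA_j}\z
$$
has magnitude less than $g$. For $j\in D$ this holds because
$1-\|\vw_j\|_1\ge1/\sqrt K$. For $j\notin D$ it suffices, by (\ref{twice}), to
show $|\ip{\vw_j}\vv|\le0.99g$. If (M) holds or $K<400$, this follows from
$\|\vw_j\|_1\le10/11$.

In the remaining case let $\vu=\vv/g$ and suppose $|\ip{\vw_j}\vu|>0.99$. By
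(\ref{w}), $\|\vu\|_1\ge\|\vu\|_2^2\ge0.98K$ and $\|\vt-\vv\|_2\le g$. On $R$
the signs of $\vt$ are those of $\ve$, and $\vv$ vanishes on $S$. So
$e_iv_i\ge|v_i|-2|v_i-t_i|$ for all $i\in\Om$, which gives
$\ip\ve\vu\ge\|\vu\|_1-2\sqrt K$. Therefore
$$
\|\vu-\ve\|_2^2\le K-\|\vu\|_1+4\sqrt K\le0.22K,
$$
and $|\ip{\vw_j}\ve|\ge0.99-\sqrt{0.22}>1/2$. This contradicts $j\notin D$.

Thus OMP selects all of $\Om$. The residual is then $P\z$, and it stops.

2. Either hypothesis gives $\sum_{i\in\Om\setminus\{j\}}|\ip{A_i}{A_j}|\le1$ for
every $j$, so $\|A^*A\x\|_\infty\le2\lambda$. The first index is correct, so
$\|A^*\y\|_\infty=\|A_\Om^*\y\|_\infty$. This yields (\ref{nec1}). The final
residual $P\z$ has norm at most $B$. Just before the last index $i$ was added,
the residual had norm greater than $B$ and at most $\|x_i'A_i+P\z\|_2$. This
yields (\ref{nec2}).
\end{proof}

\section{Moment Bounded Noise}
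We first study $\|A^*\z\|_\infty$ under the general condition
$\delta_{k+1}\le\delta$. It covers (R) with $k=K$ and (M) with $k=1$. Put
$$
\Phi=\sqrt{\log n}+m^{1/p}+\sqrt{\delta/k}\;Z(s).
$$

\begin{thm}\label{upper}
Let $p>2$, $k\ge1$ and $n\le e^m$. If $\delta_{k+1}\le\delta<1$, then
$\E\|A^*\z\|_\infty\le C_p\Phi$ for every $\z\in\Zp$.
\end{thm}

\begin{proof}
Let $Q$ be the largest power of $2$ not exceeding $\max\{1,s\}$. By (\ref{hs}),
$s/2\le Q\le2s$ and $\frac12\log n\le h(Q)\le4\log n$. For $q=1,2,4,\dots,Q$ put
$\rho_q=2\sqrt{\delta/k+1/q}$. Assign each column to the largest such $q$ with
$\|A_j\|_{(q)}\le\rho_q$. There is one, as $\rho_1>1$. Let $V_q$ be the set of
columns assigned to $q$.

By Lemma \ref{few} with $N=2q$ and $\ep=1/2$, at most $e^{4h(q)}$ columns have
$\|A_j\|_{(q)}>\rho_q$. Hence $|V_q|\le e^{4h(2q)}\le e^{8h(q)}$ for $q<Q$. Also
$|V_Q|\le n\le e^{2h(Q)}$. Applying Lemma \ref{max} to each nonempty $V_q$ gives
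$$
\E\|A^*\z\|_\infty\le
C_p\sum_q\Big(\sqrt{h(q)}+(m/q)^{1/p}+\sqrt{\delta/k}\,Z(q)\Big).
$$
Since $h(2^{-i}Q)\le2^{-i}(1+i)h(Q)$, the first terms sum to at most
$C\sqrt{\log n}$. The other two series are geometric, with sums at most
$C_pm^{1/p}$ and $C_p\sqrt{\delta/k}\,Z(s)$.
\end{proof}

Each term of $\Phi$ is needed. For the third, we attach to the columns of a good
restricted isometry faint copies of all patterns that the large noise entries
can form.

\begin{thm}\label{lower}
Let $p>2$, $k\ge1$, $0<\delta<1$ and $k\log n\le d_p\delta^2m$. There are an
$m\times n$ matrix $A$ with unit columns and $\delta_{k+1}\le\delta$, and
$\z\in\Zp$ with identically distributed symmetric entries, such that
$\|A^*\z\|_\infty\ge c_p\Phi$ with probability at least $3/4$.
\end{thm}

\begin{proof}
The hypothesis forces $m\ge1/d_p$, so we may assume that $m$ is large in terms
of $p$. The main construction has parameters $\ep$ and $q$. Here we take
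$\ep=1/2$ and $q=\max\{1,\lfloor s/16\rfloor\}\ge s/32$.

Let $m_2=\lceil\ep m\rceil$ and $m_1=m-m_2$. Lemma \ref{known} provides an
$m_2\times n$ matrix $F$ with unit columns and $\delta_{k+1}(F)\le\ep\delta$. We
have
\begin{equation}\label{room}
2^q\binom{m_1}q\le n.
\end{equation}
This is clear if $q=1$. Otherwise it follows from
$2h(q)\le\frac18\log(16e)h(s)\le\log n$. So there is an $m_1\times n$ matrix $U$
whose columns run through all vectors with $q$ entries $\pm q^{-1/2}$ and the
others zero, with repetitions allowed. Define
\begin{equation}\label{stack}
A=\begin{pmatrix}\sqrt\alpha\,U\\ \sqrt{1-\alpha}\,F\end{pmatrix},
\qquad\alpha=(1-\ep)\frac\delta k.
\end{equation}
The columns have norm one, and
$A^*A-I=\alpha(U^*U-I)+(1-\alpha)(F^*F-I)$. A principal submatrix of $U^*U-I$ of
order $k+1$ has norm at most $k$. Hence
$\delta_{k+1}(A)\le\alpha k+\ep\delta=\delta$.

Put $\bar q=q+12q^{2/3}\le13q$ and $\omega=\bar q/m_1$, which is less than $1$
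when $d_p$ is small. Let $z_i$ take each of the values $\pm\omega^{-1/p}$ with
probability $\omega/2$, and be zero otherwise. Then $\z\in\Zp$. By Chebyshev's
inequality, at least $q$ of the first $m_1$ entries are nonzero with probability
at least $1-0.1q^{-1/3}$. In that event choose, from these entries alone, an
index $j$ such that $U_j$ matches $q$ of them in position and sign. If
$\z^{(2)}$ denotes the last $m_2$ entries of $\z$, then
\begin{equation}\label{hit}
\ip{A_j}\z=\sqrt{\alpha q}\,(m_1/\bar q)^{1/p}
+\sqrt{1-\alpha}\,\ip{F_j}{\z^{(2)}}.
\end{equation}
Given the first $m_1$ entries, the last term has mean zero and variance at most
$1$. So $\|A^*\z\|_\infty\ge c\sqrt{\delta/k}\,Z(s)-4$ with probability at least
$0.9-1/16$. This proves the theorem when the third term of $\Phi$ is the largest.

In the other cases let $A$ be block diagonal, with blocks $I_{m_1}$ and the
first $n-m_1$ columns of $F$. Then $\delta_{k+1}(A)\le\delta/2$. If $m^{1/p}$ is
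the largest term, use the noise above with $q=1$. It gives
$\|A^*\z\|_\infty\ge(m_1/13)^{1/p}$ with probability at least $0.9$.

If $\sqrt{\log n}$ is the largest term, use $\z=\mathbf g/\sqrt p\in\Zp$, where
$\mathbf g$ is standard Gaussian. Since $\mu(A)\le1/2$, the columns are
$1$-separated. By Sudakov's inequality $\|A^*\mathbf g\|_\infty$ has mean at
least $c\sqrt{\log n}$, and by the Gaussian Poincar\'e inequality it has variance
at most $1$. Chebyshev's inequality completes the proof.
\end{proof}

For fixed $k$ and $\delta$, and for $n$ superpolynomial but subexponential in
$m$, the matrices (\ref{stack}) are extremal even in the leading constant.

\begin{thm}\label{constant}
Fix $p>2$, $k\ge1$ and $0<\delta<1$. Let $m\to\infty$ with
$\log n/\log m\to\infty$ and $\log n=o(m)$. Then
$$
\sup_{A,\z}\E\|A^*\z\|_\infty=(1+o(1))\sqrt{\delta/k}\;m^{1/p}s^{1/2-1/p},
$$
where $\z\in\Zp$ and $A$ runs over the $m\times n$ matrices with unit columns
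and $\delta_{k+1}\le\delta$.
\end{thm}

\begin{proof}
Here $s\to\infty$, $s=o(\log n)$, $\sqrt{\log n}=o(Z(s))$, and
$h(ts)\sim t\log n$ for each fixed $t>0$.

For the lower bound, use (\ref{stack}) with a small fixed $\ep$ and
$q=\lfloor(1-\ep)s\rfloor$. For large $m$ the matrix $F$ exists, (\ref{room})
holds and $\omega<1$. Also $\bar q\sim q$. Take expectations in (\ref{hit}), and
let $m\to\infty$ and then $\ep\to0$.

For the upper bound, fix $0<\theta<1$ and an integer $M\ge2$. Put
$$
T=(m/s)^{1/p},\qquad q_i=i\lceil s/M\rceil,\qquad
\rho=\frac{\sqrt{\delta/k+2/M}}{1-1/M}.
$$
Write $A_j=\vb_j+\vc_j$, where $\vb_j$ holds the entries of magnitude above
$\theta/\sqrt s$. There are at most $s/\theta^2$ of them, so
$\|\vb_j\|_1\le\sqrt s/\theta$. Write $\z=\z'+\z''$, where $\z'$ holds the
entries of magnitude at most $\theta^2T$. Then
$|\ip{\vb_j}{\z'}|\le\theta Z(s)$. Since $\|\vc_j\|_{(\lceil s\rceil)}\le2\theta$,
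Lemma \ref{max} gives $\E\max_j|\ip{\vc_j}\z|\le(C_p\theta+o(1))Z(s)$.

It remains to bound $\ip{\vb_j}{\z''}$. Define the class of a column as the
largest $i\in\{0,\dots,M\}$ with $\|A_j\|_{(q_i)}\le\rho$, where
$\|\cdot\|_{(0)}=0$. By Lemma \ref{few} with $N=M$ and $\ep=1/M$, class $i$ has
at most $n^{(i+1)/M+o(1)}$ members. (For $i=M$ this is trivial.) The supports of
$\vb_j$ and $\z''$ share $q_{i+2}$ or more indices with probability at most
$$
2^{s/\theta^2}\big(\theta^{-2p}s/m\big)^{q_{i+2}}=n^{-(i+2)/M+o(1)}.
$$
So outside an event of probability $o(1)$, this happens for no $i$ and no column
of class $i$. Such a column has
$\|A_j\|_{(q_{i+2})}\le\min\{1,\rho\sqrt{1+2/i}\}$, read as $1$ when $i=0$.
Outside that event, (\ref{holder}) therefore gives
$$
\max_j|\ip{\vb_j}{\z''}|\le(f_M+o(1))s^{1/2-1/p}\|\z\|_p,
$$
where
$$
f_M=\max_{0\le i\le M}\ \min\big\{1,\rho\sqrt{1+2/i}\big\}
\Big(\frac{i+2}M\Big)^{1/2-1/p}.
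$$
On the exceptional event the maximum is at most $(s/\theta^2)^{1/2-1/p}\|\z\|_p$,
which contributes $o(Z(s))$ to the mean by H\"older's inequality. Altogether
$$
\E\|A^*\z\|_\infty\le(f_M+C_p\theta+o(1))Z(s),
$$
uniformly in $A$ and $\z$. Treating $i\le\sqrt M$ and $i>\sqrt M$ separately
shows that $\limsup_{M\to\infty}f_M\le\sqrt{\delta/k}$. Now let $M\to\infty$ and
$\theta\to0$.
\end{proof}

We return to OMP. Recall $\Psi$ and $\gamma$ from (\ref{Psi}).

\begin{thm}\label{omp}
Let $p>2$, and fix one of the hypotheses (R) and (M).
\begin{itemize}
\item[1.] Let $K\le\sqrt m$, let $A$ satisfy the hypothesis, and let $\z\in\Zp$
and $0<\eta<1$. Put $\Delta=\max\{m^{2/p},m^{1/2}\}$ and
$B^2=\E\|\z\|_2^2+8\Delta/\eta$. If the nonzero entries of a $K$-sparse $\x$
satisfy $|x_i|\ge C_p\Psi/\eta$, then OMP finds the support with probability at
least $1-\eta$.
\item[2.] Let $K^2\log n\le d_pm$. There are an $m\times n$ matrix satisfying
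the hypothesis and $\z\in\Zp$ with identically distributed symmetric entries
for which the following holds. For every $B\ge0$ and every $\x$ with exactly $K$
nonzero entries of a common magnitude $\lambda\le c_p\Psi$, OMP fails to find
the support with probability at least $1/2$.
\end{itemize}
\end{thm}

\begin{proof}
1. Theorem \ref{upper}, with $(k,\delta)=(K,K^{-1/2})$ under (R) and
$(k,\delta)=(1,1/(3K))$ under (M), gives $\E\|A^*\z\|_\infty\le C_p\Psi$. The
$z_i$ have variance at most $1$, so with $D$ from Lemma \ref{det},
$$
\E\sum_{j\in D}|\ip{PA_j}\z|\le7,\qquad\E\big(\|\z\|_2^2-\|P\z\|_2^2\big)\le K.
$$
By symmetrization,
$$
\E\big|\|\z\|_2^2-\E\|\z\|_2^2\big|\le2\E\|\z\|_4^2
\le2\E\|\z\|_{\min\{p,4\}}^2\le2\Delta.
$$
By Markov's inequality, with probability at least $1-\eta$ none of these four
nonnegative variables exceeds $4/\eta$ times the bound on its mean. In that case
$0\le B^2-\|P\z\|_2^2\le(16\Delta+4K)/\eta$. Since
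$\sqrt K\le\sqrt\Delta\le\Psi$, part 1 of Lemma \ref{det} applies.

2. Take $(k,\delta)=(K,1/(4\sqrt K))$ for (R) and $(k,\delta)=(1,1/(3K))$ for
(M). Then $\delta_{k+1}\le\delta$ implies the hypothesis, Theorem \ref{lower}
applies for small $d_p$, and $\Psi\le2\Phi+m^{1/4}$. Note also that
$\sqrt K\le(d_pm)^{1/4}$.

Suppose $\Phi\ge m^{1/4}$, and take $A$ and $\z$ from Theorem \ref{lower}. As
$\E\|A_\Om^*\z\|_2^2\le K$, with probability at least $1/2$ we have both
$\|A_\Om^*\z\|_2\le2\sqrt K$ and the lower bound of that theorem. If $d_p$ and
$\lambda/\Psi$ are small enough, (\ref{nec1}) is then violated.

Suppose $\Phi<m^{1/4}$. Keep the matrix and take $\z\sim N(0,I/p)$. Then $\x'$
is independent of $P\z$, and $p\|P\z\|_2^2$ has the $\chi^2_{m-K}$ law, whose
density is at most $C/\sqrt m$. Moreover
\begin{equation}\label{xprime}
\E\|\x'\|_\infty^2\le2\lambda^2+2\E\|A_\Om^\dag\z\|_2^2\le2\lambda^2+3K.
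\end{equation}
So (\ref{nec2}) has probability at most $Cp(2\lambda^2+3K)/\sqrt m$. This is at
most $1/2$ if $d_p$ and $\lambda/\Psi$ are small enough.
\end{proof}

For $p\le4$ only the first case of part 2 occurs. There the first selected
index is already wrong, so no other stopping rule helps.

We can now give the best bound that, like (\ref{SLbound}), does not involve $n$.

\begin{thm}\label{free}
Let $p>2$, fix (R) or (M), and let $m$ be large enough in terms of $K$ and $p$.
Put $a=\min\{1,\,1+\gamma-2/p\}$. Part 1 of Theorem \ref{omp} holds for every
$n$ with $\Psi$ replaced by $K^{-a}\sqrt{m\log K}$. Part 2 holds for some $n$
with $\Psi$ replaced by $K^{-a}\sqrt{m/\log K}$.
\end{thm}

\begin{proof}
Under (R), the squared inner products of a column with any $K$ others sum to at
most $\delta_{K+1}^2$. So fewer than $K$ other columns have inner product with
it of magnitude above $1/(K+1)$. A greedy choice yields at least $n/K$ columns
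with coherence at most $1/(K+1)$. Under (M) all $n$ columns will do. For large
$m$, part 2 of Lemma \ref{known} now gives $s\le\log n\le CmK^{-2}\log K$. Since
$m^{1/4}+m^{1/p}=o(\sqrt m)$, we get $\Psi\le C_pK^{-a}\sqrt{m\log K}$.

Conversely, take $n=\lfloor\exp(d_pm/K^2)\rfloor$, which exceeds $m$ for large
$m$. Then $\log n\ge c_pm/K^2$ and $s\ge c_pm/(K^2\log K)$. Hence
$\Psi\ge c_pK^{-a}\sqrt{m/\log K}$.
\end{proof}

For comparison we close with the Gaussian case and the stopping level of Shen
and Li. It needs only Lemma \ref{det} and standard tail bounds.

\begin{thm}\label{gauss}
Let $A$ satisfy (R) or (M), and let $K^2\log m\le dm$ for a small absolute
constant $d$. Let $\z\sim N(0,I)$, $B^2=m+2\sqrt{m\log m}$ and
$\Gamma=\sqrt{\log n}+(m\log m)^{1/4}$. If the nonzero entries of a $K$-sparse
$\x$ satisfy $|x_i|\ge C\Gamma$, then OMP finds the support with probability at
least $1-2/m$. If they have a common magnitude $\lambda\le c\Gamma$, it fails
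with probability at least $1/2$.
\end{thm}

\begin{proof}
We have $\|\z\|_2\le B$ with probability at least $1-1/m$ \cite{CXZ}. By the
Gaussian and $\chi^2$ tail bounds, outside a further event of probability at
most $1/m$,
$$
\|A^*\z\|_\infty\le3\sqrt{\log n},\qquad
|\ip{PA_j}\z|\le3\sqrt{\log m}\quad(j\in D),
$$
and $\|P\z\|_2^2\ge m-K-4\sqrt{m\log m}$. As $K\log m\le\sqrt{m\log m}$, part 1
of Lemma \ref{det} gives the first claim.

For the second, note that $m$ is large when $d$ is small. Suppose that
$\sqrt{\log n}$ is the larger term of $\Gamma$. As in the proof of Theorem
\ref{lower}, $\|A^*\z\|_\infty\ge c\sqrt{\log n}$ with probability at least
$3/4$. Also $\|A_\Om^*\z\|_2\le2\sqrt K\le2d^{1/4}\Gamma$ with probability at
least $3/4$. For small $d$ and $\lambda/\Gamma$, these events together violate
(\ref{nec1}).

Otherwise use (\ref{nec2}), which requires
$\|\z\|_2^2-m+\|\x'\|_\infty^2>2\sqrt{m\log m}$. The bound (\ref{xprime}) holds
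for this noise too. By Markov's inequality the requirement is met with
probability at most $(\sqrt{2m}+2\lambda^2+3K)/(2\sqrt{m\log m})\le1/2$.
\end{proof}

\end{document}
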